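\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{procedure}{Procedure}
\newtheorem{desiderata}{Desiderata}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\weak}{\mathsf{weak}}
\newcommand{\strong}{\mathsf{strong}}
\newcommand{\wts}{\mathsf{w2s}}
\newcommand{\fweak}{f_{\weak}}
\newcommand{\fwts}{f_{\wts}}
\newcommand{\uws}{u_{\mathrm{WS}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}

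\title{A Short Proof of Weak-to-Strong Generalization\\ via Benign Overfitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{WS25} showed that, in a spiked Gaussian model, an interpolating student can reach vanishing test error using only labels from a teacher whose accuracy tends to chance.
We give a short, self-contained proof of their main result.
Rearranging the interpolation equation shows that the minimum-norm interpolator is close to the label-weighted average of the data, for all label vectors at once.
That average has an exact signal-plus-Gaussian form, so the theorem reduces to comparing two norms.
The only random matrix estimate we use is the textbook bound on the singular values of a Gaussian matrix.
The proof also corrects the phase transition: the student succeeds with polynomially fewer pseudolabels than was stated, so the original failure region is too large.
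The original threshold is exact if the teacher's weights are applied to whitened features, and the same argument proves this as well.
\end{abstract}

\section{Introduction}

\emph{Weak-to-strong generalization} is the name that \citet{burns} gave to a capable model outperforming the weaker model that labeled its training data.
\citet{WS25} exhibited an extreme instance for overparameterized linear classifiers.
Their teacher is asymptotically no better than a coin flip.
Their student is able to represent the teacher, and it fits every one of the teacher's labels.
Even so, the student's test error tends to zero.

The obstacle in their proof is that the pseudolabels depend on many coordinates of the data, and hence on the Gram matrix that the student inverts.
To control this dependence they use a change of basis, decorrelated Gram matrices, a bilinear Hanson--Wright inequality, case-by-case bounds on Woodbury corrections, and contamination bounds imported from \citet{WS23}.
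This raises the question we answer here: does the dependence need to be controlled at all?
It does not, because the inverse can be removed by an estimate that holds for every label vector.
We first review the work on which this argument draws.

\vskip3pt
\textbf{Benign overfitting.}
The bi-level ensemble and its analysis for binary classification with clean labels are due to \citet{MNS}; see \citet{BLLT} for regression.
It is well known that the low-variance features contribute almost a multiple of the identity to the Gram matrix and act like a ridge penalty \citep{ZSS,TB}.
\citet{RS} study a deterministic design in which this holds exactly.
The closest precedent for our first lemma is \citet[Theorem 1]{shamir}, a deterministic perturbation bound for arbitrary labels that compares the leading coordinates of the interpolator with weighted least squares.
In our regime those coordinates shrink to zero, so we compare with an average instead and bound the relative error.
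Replacing the inverse Gram matrix by a scalar is also the heuristic of \citet[Appendix G]{WS25}.
Our first lemma justifies that step directly.

\vskip3pt
\textbf{Averaging estimators.}
The average of $y_ix_i$ is a classical estimator for single-index models and halfspaces \citep{brillinger,servedio,PVY}.
Our second lemma is the standard device from this literature of splitting each sample along the labeling direction and its orthogonal complement.

\vskip3pt
\textbf{Other theoretical work.}
Weak-to-strong generalization has also been analyzed through misfit \citep{charikar}, in high-dimensional regression \citep{ildiz,moniri,ZN}, and in random feature networks \citep{medvedev}.
\citet{WYS} study self-training for regression, including with spiked covariances.
These works treat different models, and we know of no other proof of the theorem considered here.

\subsection{Contributions}

We prove the main result of \citet[Theorem 3.3]{WS25} on a larger range of parameters and without its technical upper bound on the number of pseudolabels.\footnote{Theorem and appendix numbers for \citet{WS25} refer to the arXiv version.}
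The proof consists of two short lemmas, applied once to the teacher and once to the student.
It uses no result from the benign overfitting literature.

We also prove the two-sided phase transition behind that result, which needs a correction.
The success half of their Theorem 3.2 is true as stated.
The failure half is false for the stated training procedure (Remark~\ref{rem:counter}).
We prove both halves at the correct threshold.
We also prove both halves at the original threshold for the slightly different pseudolabels that the original proof analyzes.

\section{Preliminaries and setup}\label{sec:setup}

The model is that of \citet{WS25}.
We write it in an eigenbasis of the covariance, which loses nothing because minimum-norm interpolation commutes with orthogonal changes of basis.

\subsection{Weak-to-strong setup}

A teacher $\fweak$ is trained on $n$ correctly labeled points.
It then labels $m=\lfloor n^u\rfloor$ fresh points, where $u>1$, and a student $\fwts$ is trained on these.
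We write $\err(f)$ for the probability that $f$ misclassifies a fresh point, given all the training data.
Thus $\E[\err(f)]$ also averages over the training data.
All exponents are fixed and $n\to\infty$.

\begin{desiderata}\label{des:main}
Weak-to-strong generalization consists of three properties.
\begin{enumerate}[label=\normalfont(\roman*)]
\item The student generalizes: $\E[\err(\fwts)]\to0$.
\item Some linear function of the student's features equals the teacher's score.
\item The teacher does not generalize: $\err(\fweak)\to\frac12$ in probability, and hence in expectation.
\end{enumerate}
\end{desiderata}

\subsection{Data model}

\begin{definition}[Bi-level ensemble]\label{def:bilevel}
Given $p>1$, $0\le r<1$ and $0<q<p-r$, put $d=\lfloor n^p\rfloor$, $s=\lfloor n^r\rfloor$ and $a=n^{-q}$.
The diagonal matrix $\Lambda(p,q,r)\in\R^{d\times d}$ has entries
\[
\lambda_F=\frac{ad}{s}\quad\text{on } F=\{1,\dots,s\},
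\qquad
\lambda_U=\frac{(1-a)d}{d-s}\quad\text{on } U=\{s+1,\dots,d\}.
\]
We call the coordinates in $F$ favored and those in $U$ unfavored.
\end{definition}

\begin{assumption}[Subset ensemble with $1$-sparse labels]\label{ass:subset}
Let $\Lambda=\Lambda(p,q,r)$ and $\Lambda_\weak=\Lambda(p_\weak,q_\weak,r_\weak)$.
Fix $S\subseteq F$ and $T\subseteq U$ with $1\in S$, $|S|=s_\weak$ and $|T|=d_\weak-s_\weak$.
Each datapoint comes from an independent $z\sim\cN(0,I_d)$.
Its true label is $\sgn(z_1)$, and its features are
\[
x_\strong=\Lambda^{1/2}z,\qquad x_\weak=\Lambda_\weak^{1/2}z_{S\cup T}.
\]
\end{assumption}

\subsection{Learning algorithm}

For a data matrix $X$ with one example per row and a label vector $y$, minimum-norm interpolation (MNI) returns $f=X^\top(XX^\top)^{-1}y$.
The prediction at $x$ is $\sgn\ip{f,x}$.

\begin{procedure}[Weak-to-strong training]\label{proc:main}
Obtain $\fweak$ by MNI from the weak features and true labels of $n$ datapoints.
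Give each of $m$ new datapoints the pseudolabel $\sgn\ip{\fweak,x_\weak}$.
Obtain $\fwts$ by MNI from the strong features and pseudolabels of these $m$ datapoints.
\end{procedure}

By the \emph{whitened variant} we mean the same procedure with the pseudolabel $\sgn\ip{\fweak,z_{S\cup T}}$.

\section{Main results}\label{sec:main}

Let $\tau_\strong=p+1-2(q+r)$ and $\tau_\weak=p_\weak+1-2(q_\weak+r_\weak)$.
Define two thresholds:
\begin{align*}
u_\star&=1+\max\{0,-\tau_\weak\}-\min\{1-r,\tau_\strong\},\\
\uws&=q_\weak+r_\weak-\min\{1-r,\tau_\strong\}.
\end{align*}
The second is the one in \citet{WS25}.
When $q_\weak+r_\weak>1$, Definition~\ref{def:bilevel} gives
\begin{equation}\label{eq:gap}
\uws-u_\star=\min\{q_\weak+r_\weak-1,\ p_\weak-q_\weak-r_\weak\}>0.
\end{equation}

\begin{theorem}[Phase transition for the subset ensemble]\label{thm:phase}
Suppose that Assumption~\ref{ass:subset} holds, $1<u<q+r$, and $q_\weak+r_\weak>1$.
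Under Procedure~\ref{proc:main},
\[
\E[\err(\fwts)]\longrightarrow
\begin{cases}
0&\text{if }u>u_\star,\\
\frac12&\text{if }u<u_\star.
\end{cases}
\]
For the whitened variant, the same holds with $\uws$ in place of $u_\star$.
The limit $0$ also holds for $\err(\fwts)$ in probability, and so does the limit $\frac12$ unless $r=0$ and $p\ge2q$.
\end{theorem}

\begin{theorem}[Main result]\label{thm:main}
Under the hypotheses of Theorem~\ref{thm:phase}, Procedure~\ref{proc:main} satisfies all of Desiderata~\ref{des:main} if $\tau_\weak<0$ and $u>u_\star$.
In particular, it does so if $\tau_\weak<0$ and $u>\uws$.
\end{theorem}

The last sentence is Theorem 3.3 of \citet{WS25}, who assume in addition that
\begin{equation}\label{eq:cap}
u<q+r+\tfrac12\tau_\wts,
\qquad\text{where }\tau_\wts=p+1-(q+r+q_\weak+r_\weak).
\end{equation}

\begin{remark}[Non-vacuity]
Their theorem also says that the conditions on $u$ can be met when $\tau_\wts>0$.
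Let $q+r>1$.
Since $\uws=\max\{q_\weak+r_\weak-1+r,\ q+r-\tau_\wts\}$, some $u\in(1,q+r)$ exceeds $\uws$ if and only if $\tau_\wts>0$ and $q_\weak+r_\weak<1+q$.
Every such $u$ satisfies \eqref{eq:cap}.
The second condition follows from the first when $\tau_\strong\le1-r$, and must be added otherwise.
For instance, all the conditions hold for $(p,q,r)=(4,2,\frac12)$, $(p_\weak,q_\weak,r_\weak)=(2,\frac74,0)$ and $u=2$.
\end{remark}

\begin{remark}[The original failure region]\label{rem:counter}
Theorem 3.2 of \citet{WS25} asserts, under \eqref{eq:cap}, that Procedure~\ref{proc:main} has error tending to $\frac12$ when $u<\uws$.
Take both parameter triples to be $(8,\frac92,\frac12)$, and take $u=4$.
Then $u<q+r=5$, condition \eqref{eq:cap} reads $4<\frac92$, and $\uws=6$.
However, $u_\star=3$, so the error tends to $0$.
The inequalities are strict, so the example persists if $p_\weak$ and $r_\weak$ are lowered slightly.
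Section~\ref{sec:discussion} locates the discrepancy.
\end{remark}

\subsection{Technical overview}

We represent a classifier $f$ by $\theta=\Lambda^{1/2}f$, so that its score is $\ip{\theta,z}$.
Its test error is the angle between $\theta$ and $e_1$, divided by $\pi$.
Suppose that MNI is run on $N$ points labeled by $\sgn\ip{w,z}$, where $w$ is a unit vector.
Lemma~\ref{lem:avg} shows that $\theta$ is close to the vector representing the label-weighted average of the data.
Lemma~\ref{lem:gauss} shows that this vector is a positive multiple of
\[
\Lambda\bigl(\kappa_Nw+g/\sqrt N\bigr),
\qquad g\sim\cN(0,I_d),\quad \kappa_N\to\sqrt{2/\pi}.
\]
Training therefore acts like one noisy step of power iteration started at $w$.

The teacher starts at $e_1$.
Its output, once normalized, has a favored part that points along $e_1$ and has squared length of order $n^{-\gamma}$, where $\gamma=\max\{0,-\tau_\weak\}$.
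The student starts at that output.
After we divide by $\lambda_F$, the student's noise has squared length of order $(s+d/\lambda_F^2)/m\asymp n^{\beta-u}$, where
\begin{equation}\label{eq:beta}
\beta=\max\{r,\ 2(q+r)-p\}=1-\min\{1-r,\tau_\strong\}.
\end{equation}
The unfavored part of the teacher is always smaller than this noise.
So the student succeeds when $n^{-\gamma}$ dominates $n^{\beta-u}$ and fails in the opposite case, which gives the threshold $u_\star=\beta+\gamma$.
The appendices contain the full proof.

\section{Discussion}\label{sec:discussion}

\textbf{Why the thresholds differ.}
Appendix C of \citet{WS25} takes the labeling direction in the standard Gaussian coordinates to be $\fweak/\norm{\fweak}$, which is the whitened variant.
In Procedure~\ref{proc:main} the score is $\ip{\fweak,x_\weak}=\ip{\Lambda_\weak^{1/2}\fweak,z_{S\cup T}}$, and the factor $\Lambda_\weak^{1/2}$ amplifies the true direction.
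The difference is visible without our proof.
If $\tau_\weak>0$, their Theorem 3.1 says that the teacher's error vanishes, so its labeling direction tends to $e_1$.
Yet their bound on the first coordinate of $\fweak/\norm{\fweak}$ is $O(n^{(1-q_\weak-r_\weak)/2})$, which tends to zero.

\vskip3pt
\textbf{Self-training.}
Suppose that the teacher and student have the same features, with $\tau=\tau_\strong=\tau_\weak<0$.
Then $u_\star=1-2\tau$.
Whenever $1-2\tau<u<q+r$, a model at chance level becomes asymptotically perfect by retraining once on its own labels for fresh data.
This reverses the conclusion about bootstrapping in \citet[Remark 3.4]{WS25}.

\vskip3pt
\textbf{Scope.}
We treat binary classification.
We do not revisit the separate multilabel, multiclass and Gaussian lower tail results of \citet{WS25}, and our proof does not use them.

\appendix

\section{Preliminaries}

\paragraph{Notation.}
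The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices.
Subscripts $F$ and $U$ select coordinates of a vector or columns of a matrix.
The symbols $\lesssim$ and $\asymp$ hide constants, and $O_P$ and $o_P$ are the usual orders in probability, applied to the norm in the case of vectors.
For positive quantities, $A\asymp_PB$ means that $A/B$ and $B/A$ are both $O_P(1)$.
A standard Gaussian vector $g\in\R^k$ satisfies $\norm{g}^2\asymp_Pk$, trivially if $k$ is fixed and by the law of large numbers if $k\to\infty$.

\paragraph{Test error.}
For $\theta\ne0$, rotational invariance in a plane containing $\theta$ and $e_1$ gives
\[
L(\theta):=\Pr_z\bigl[\sgn\ip{\theta,z}\ne\sgn(z_1)\bigr]=\frac1\pi\arccos\frac{\theta_1}{\norm\theta}.
\]
Hence $L$ is invariant under positive scaling and $L(-\theta)=1-L(\theta)$.
Since $\arccos$ is uniformly continuous,
\begin{equation}\label{eq:cont}
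\norm{\theta-\theta'}=o_P(\norm\theta)\quad\Longrightarrow\quad L(\theta)-L(\theta')=o_P(1).
\end{equation}

The following is the only result that the proof cites; see \citet[Theorem II.13]{DS} or \citet[Corollary 5.35]{vershynin}.

\begin{fact}[Gaussian singular values]\label{fact:sv}
Let $G$ be a $k\times l$ matrix of independent standard Gaussians, with $k\ge l$, and let $t\ge0$.
With probability at least $1-2e^{-t^2/2}$, all $l$ singular values of $G$ are within $\sqrt l+t$ of $\sqrt k$.
\end{fact}

\section{Tools for analyzing the interpolator}\label{sec:tools}

In this section $\Lambda=\Lambda(p,q,r)$ is any bi-level covariance, and the sample size is $N=\lfloor n^v\rfloor$ with $1\le v<q+r$.
Put
\[
b=\lambda_U(d-s),\qquad
\mu=\frac{\lambda_FN}{d}\asymp n^{v-q-r},\qquad
\nu=\sqrt{\frac Nd}\asymp n^{(v-p)/2}.
\]
By Definition~\ref{def:bilevel}, the quantities $\mu$, $\nu$ and $s/N$ tend to $0$, while $\lambda_U$ and $b/d$ tend to $1$.
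The data matrix is $X=Z\Lambda^{1/2}$, where $Z\in\R^{N\times d}$ has independent standard Gaussian entries.
Multiplying the MNI classifier and the averaging classifier $X^\top y/b$ by $\Lambda^{1/2}$ gives, respectively,
\[
\theta=\Lambda Z^\top(Z\Lambda Z^\top)^{-1}y,
\qquad
\bar\theta=\frac1b\Lambda Z^\top y.
\]

\begin{lemma}[Interpolation is close to averaging]\label{lem:avg}
With probability tending to $1$, simultaneously for all $y\in\R^N$,
\[
\norm{\bar\theta_F-\theta_F}\lesssim\mu\norm\theta,
\qquad
\norm{\bar\theta_U-\theta_U}\lesssim\nu\norm\theta.
\]
In particular $\norm{\bar\theta-\theta}=o_P(\norm\theta)$, however $y$ depends on $Z$.
\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:sv} to $Z_F$ and $Z_U^\top$ with $t=\sqrt N$.
With probability at least $1-4e^{-N/2}$, we have $\norm{Z_F}\le3\sqrt N$, and all $N$ singular values of $Z_U^\top$ are within $2\sqrt N$ of $\sqrt{d-s}$.
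On this event those singular values are $\asymp\sqrt d$, and $E=\lambda_UZ_UZ_U^\top-bI$ satisfies $\norm E\lesssim\sqrt{Nd}$.

Let $\alpha=(Z\Lambda Z^\top)^{-1}y$.
Then $\theta=\Lambda Z^\top\alpha$, so $\norm{\theta_U}=\lambda_U\norm{Z_U^\top\alpha}\asymp\sqrt d\,\norm\alpha$.
The interpolation equation $y=Z\theta$ reads $y=Z_F\theta_F+(bI+E)\alpha$.
Therefore
\[
\norm{y-b\alpha}=\norm{Z_F\theta_F+E\alpha}
\lesssim\sqrt N\,\norm{\theta_F}+\sqrt{Nd}\,\norm\alpha
\lesssim\sqrt N\,\norm\theta.
\]
Now $\bar\theta-\theta=b^{-1}\Lambda Z^\top(y-b\alpha)$.
The two blocks of $b^{-1}\Lambda Z^\top$ have norms $\lambda_F\norm{Z_F}/b\lesssim\mu/\sqrt N$ and $\lambda_U\norm{Z_U}/b\lesssim\nu/\sqrt N$, which gives both bounds.
\end{proof}

\begin{lemma}[The average is signal plus Gaussian noise]\label{lem:gauss}
Let $y=\sgn(Zw)$, where $w$ is a unit vector independent of $Z$.
Then, on an enlarged probability space,
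\[
\bar\theta=\frac Nb\,\Lambda\Bigl(\kappa_Nw+\frac g{\sqrt N}\Bigr),
\]
where $g\sim\cN(0,I_d)$ and $\kappa_N\to\kappa:=\sqrt{2/\pi}$ in probability.
\end{lemma}

\begin{proof}
Condition on $w$, and put $h=Zw\sim\cN(0,I_N)$ and $P=I-ww^\top$.
The rows of $ZP$ are independent $\cN(0,P)$ vectors, and they are independent of $h$ and hence of $y$.
Since $\norm y^2=N$, we get $PZ^\top y/\sqrt N\sim\cN(0,P)$.
Take an independent $\eta\sim\cN(0,1)$ and set $g=PZ^\top y/\sqrt N+\eta w$, so that $g\sim\cN(0,I_d)$.
As $w^\top Z^\top y=\sum_i|h_i|$,
\[
\frac{Z^\top y}{N}=\Bigl(\frac1N\sum_{i=1}^N|h_i|-\frac\eta{\sqrt N}\Bigr)w+\frac g{\sqrt N}.
\]
Let $\kappa_N$ be the coefficient of $w$.
Its law does not depend on $w$, and it tends to $\E|h_1|=\kappa$ by the law of large numbers.
\end{proof}

\section{Analyzing the subset ensemble}

Throughout this section the hypotheses of Theorem~\ref{thm:phase} hold.

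\begin{proposition}[The teacher]\label{prop:teacher}
The pseudolabels are $\sgn\ip{w,z}$ for a unit vector $w\in\R^d$ that depends only on the teacher's sample and satisfies
\begin{equation}\label{eq:teacher}
w_F=\rho\,(e_1+o_P(1)),\qquad\rho>0,\qquad\rho^2\asymp_Pn^{-\gamma}.
\end{equation}
Here $\gamma=\max\{0,-\tau_\weak\}$ for Procedure~\ref{proc:main}, and $\gamma=q_\weak+r_\weak-1$ for the whitened variant.
\end{proposition}

\begin{proof}
Use the notation of Appendix~\ref{sec:tools} for the weak ensemble, with $N=n$.
The true labeling direction is $e_1$, so Lemma~\ref{lem:gauss} gives
\[
\bar\theta_F=\frac{n\lambda_F}b\Bigl(\kappa_ne_1+\frac{g_F}{\sqrt n}\Bigr)=\kappa\mu\,(e_1+o_P(1)),
\qquad
\norm{\bar\theta_U}=\frac{\lambda_U\sqrt n}{b}\norm{g_U}\asymp_P\nu.
\]
Thus $\norm{\bar\theta}=o_P(1)$, and so $\norm\theta=o_P(1)$ by Lemma~\ref{lem:avg}.
The two errors in that lemma are then $o_P(\mu)$ and $o_P(\nu)$.
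It follows that
\[
\theta_F=\kappa\mu\,(e_1+o_P(1)),\qquad\norm{\theta_U}\asymp_P\nu.
\]

In Procedure~\ref{proc:main}, $w$ is $\theta/\norm\theta$, placed on $S\cup T$ and padded with zeros.
By Assumption~\ref{ass:subset}, this takes favored coordinates to favored coordinates and unfavored to unfavored.
So \eqref{eq:teacher} holds with $\rho=\kappa\mu/\norm\theta$, because
\[
\rho^2\asymp_P\frac{\mu^2}{\mu^2+\nu^2}
\qquad\text{and}\qquad
\frac{\mu^2}{\nu^2}\asymp n^{\tau_\weak}.
\]
In the whitened variant we normalize $\fweak=\Lambda_\weak^{-1/2}\theta$ instead.
This replaces $\mu$ by $\mu/\sqrt{\lambda_F}$ and leaves the order of the unfavored block unchanged.
The last ratio becomes $\mu^2/(\lambda_F\nu^2)=\mu\asymp n^{1-q_\weak-r_\weak}$.
\end{proof}

\begin{proposition}[The student]\label{prop:student}
Let the pseudolabels be $\sgn\ip{w,z}$ for any unit vector $w$ that is independent of the student's sample and satisfies \eqref{eq:teacher}.
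Let $\beta$ be as in \eqref{eq:beta}.
\begin{enumerate}[label=\normalfont(\arabic*)]
\item If $u>\beta+\gamma$, then $\err(\fwts)\to0$ in probability and in expectation.
\item If $u<\beta+\gamma$, then $\E[\err(\fwts)]\to\frac12$. If also $\beta>0$, then $\err(\fwts)\to\frac12$ in probability.
\end{enumerate}
\end{proposition}

\begin{proof}
Use the notation of Appendix~\ref{sec:tools} for the strong ensemble, with $N=m$.
By Lemma~\ref{lem:avg} and \eqref{eq:cont}, $\err(\fwts)=L(\bar\theta)+o_P(1)$.
By Lemma~\ref{lem:gauss}, $\bar\theta$ is a positive multiple of
\[
\kappa_m\,(w_F,0)+\kappa_m\frac{\lambda_U}{\lambda_F}\,(0,w_U)+\xi,
\qquad\text{where }\xi=\frac{\Lambda g}{\lambda_F\sqrt m}.
\]
The first term has squared norm $\asymp_Pn^{-\gamma}$.
The third has squared norm
\[
\norm\xi^2=\frac{\norm{g_F}^2+(\lambda_U/\lambda_F)^2\norm{g_U}^2}{m}
\asymp_P\frac{s+d/\lambda_F^2}{m}\asymp n^{\beta-u}.
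\]
The second has squared norm $O_P(\lambda_F^{-2})$, which is $o_P(\norm\xi^2)$ because $d/m\to\infty$.

If $u>\beta+\gamma$, the first term dominates and the sum is $\kappa\rho\,(e_1+o_P(1))$.
By \eqref{eq:cont}, $\err(\fwts)\to L(e_1)=0$ in probability.
The error is bounded, so its expectation also tends to $0$.

If $u<\beta+\gamma$, then $\xi$ dominates, and \eqref{eq:cont} gives $\err(\fwts)=L(\xi)+o_P(1)$.
Since $\xi$ and $-\xi$ have the same law, $\E L(\xi)=\frac12$, and boundedness gives $\E[\err(\fwts)]\to\frac12$.
Finally, $\xi_1^2/\norm\xi^2=g_1^2/(m\norm\xi^2)=O_P(n^{-\beta})$, so $L(\xi)\to\frac12$ in probability when $\beta>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Combine Propositions~\ref{prop:teacher} and~\ref{prop:student}.
The sum $\beta+\gamma$ equals $u_\star$ for Procedure~\ref{proc:main} and $\uws$ for the whitened variant.
Moreover, $\beta>0$ unless $r=0$ and $p\ge2q$.
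\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Desideratum (i) is given by Theorem~\ref{thm:phase}.
The teacher's score is a positive multiple of $\ip{w,z}=\ip{\Lambda^{-1/2}w,x_\strong}$, which gives (ii).
If $\tau_\weak<0$, then $w_1=o_P(1)$ by \eqref{eq:teacher}, so $\err(\fweak)=L(w)\to\frac12$ in probability, which is (iii).
The last sentence of the theorem follows from \eqref{eq:gap}.
\end{proof}

\begin{remark}
The exception in Theorem~\ref{thm:phase} is necessary.
If $\beta=0$, then $\xi_1^2/\norm\xi^2\asymp_P1$.
In the failure regime the error then stays random in the limit, and only its mean tends to $\frac12$.
\end{remark}

\end{document}
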